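# Hedging Meets Risk: Horizon-Free Sample Complexity of Risk-Seeking Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case guarantees for reinforcement learning (RL) under the entropic risk measure are vacuous until the sample size is exponential in $|\beta|H$, where $\beta$ is the risk parameter and $H$ is the horizon. We show that for $\beta>0$ far less data is enough. In $d$-dimensional linear MDPs with feature coverage $\kappa$, roughly $\kappa^{-1}(d/(\beta\varepsilon))^{(2+o(1))/\varepsilon}$ offline trajectories give suboptimality $\varepsilon H$ at every sufficiently long horizon. We assume neither mixing nor a lower bound on transition probabilities. For polynomially small $\kappa$ we prove a matching lower bound, including the constant $2$. Our algorithm does not estimate the optimal value. It hedges over transitions too rare to appear in the data, and the same method achieves probability $p^{1+\xi}/(24dH)$ for a goal whose optimal probability is $p$, with a sample size independent of $p$. Finally, exponentially many trajectories remain necessary if $\beta<0$, if the learner must certify the value, or if its policy must be deterministic or Markov.

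## 1 Introduction

Risk-sensitive RL judges a policy by more than the mean of its return $G$. The classical criterion (Howard and Matheson, 1972) is the entropic risk measure

$$V=\frac1\beta\log\mathbb E\big[e^{\beta G}\big].$$

A negative $\beta$ emphasizes the worst outcomes. A positive $\beta$ emphasizes the best ones, which models risk-seeking behavior and tasks where a rare success is what counts.

Zhang et al. (2024) gave the first offline guarantees for this criterion, in linear MDPs. Their bounds carry the factor $(e^{|\beta|H}-1)/|\beta|$, and they asked for a lower bound. In other learning protocols, an exponential factor is known to be unavoidable at very fine accuracy. But a bound with this factor beats the trivial bound $H$ only when the number $K$ of trajectories is exponentially large. For a long horizon, it leaves open whether a dataset of realistic size is of any use. We therefore ask:

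> *How many offline trajectories are needed to come within $\varepsilon H$ of the optimal entropic value when the horizon is long?*

One would expect the answer to be exponential. A transition of probability $e^{-|\beta|H/4}$ will be absent from the data, yet it can move the optimal value by $H/4$ and change the optimal policy. For $\beta>0$, however, the learner does not have to locate such a transition. It can guess among $N$ locations at random and lose only $(\log N)/\beta$.

Turning this observation into an algorithm meets three difficulties. An optimal trajectory may contain a number of unseen transitions proportional to $H$. Each may land in a state never seen before. Each may also be available only after a long sequence of correct actions.

**Contributions.** We answer the question in the model of Zhang et al. (2024).

1. For $\beta>0$ we give an algorithm whose sample complexity does not depend on $H$ (Theorem 5.2). It also has a guarantee without any coverage assumption (Theorem 5.1), and one for maximizing arbitrarily small success probabilities (Corollary 5.3).
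2. We prove a matching lower bound (Theorem 5.4). For fixed $\beta>0$ and polynomially small coverage, the sample complexity is $(d/\varepsilon)^{(2+o(1))/\varepsilon}$.
3. We show that the exponential returns under risk aversion, and for learners that certify their value or output deterministic or Markov policies (Theorem 5.6). Thus a good policy is learnable although the optimal value is not. It needs both randomization and memory, although the optimal policy needs neither.

### 1.1 Related Work

Fei et al. (2020, 2021) proved online regret bounds for entropic risk that are exponential in $|\beta|H$, and Essakine and Vernade (2026) obtained tight bounds for best policy identification. For discounted recursive entropic risk with a generative model, Bahrami et al. (2026a) match the known lower bounds in their exponential dependence. Offline, the closest work is Zhang et al. (2024), which builds on pessimistic value iteration (Jin et al., 2021; Xiong et al., 2023). Wang et al. (2026) extend pessimism to optimized certainty equivalents, with an exponential constant in the entropic case, and Bahrami et al. (2026b) treat the offline discounted problem. We know of no earlier horizon-free guarantee for general time-inhomogeneous MDPs under entropic risk, even tabular ones.

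Several of our tools have precedents. Rewriting risk-seeking exponential utility as a success probability goes back at least to Koenig and Simmons (1994). Barycentric spanners are due to Awerbuch and Kleinberg (2008). Mhammedi et al. (2023) compute spanners of mean features from approximate oracles in order to explore low-rank MDPs, and our portfolio routine adapts their idea. Its rescaling and clipping are related to outlier removal (Dunagan and Vempala, 2004). Paying a logarithmic price per restart is familiar from tracking experts (Herbster and Warmuth, 1998). What is new here is to deploy the spanners as the final policy, and to show that they compete with the optimal policy on the part of its behavior that the data cannot reveal.

## 2 Preliminaries

**Markov Decision Process.** The state space $\mathcal S$ is an arbitrary measurable space, and the action set $\mathcal A$ is finite but of any size. Episodes start at $s_1$ and last $H$ steps. The kernels $\mathbb P_h$ and the deterministic rewards $r_h\in[0,1]$ are unknown and may depend on $h$. For a measure $\nu$ we write $\nu(f)=\int f\,d\nu$, and $|\nu|$ is the total variation measure.

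**Linear MDP.** As in Jin et al. (2020), there is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with

$$r_h(s,a)=\theta_h^\top\phi(s,a),\qquad \mathbb P_h(\cdot\mid s,a)=\mu_h(\cdot)^\top\phi(s,a).$$

Here $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int f\,d\mu_h\|\le\sqrt d$ whenever $|f|\le1$. The normalization of Zhang et al. (2024) implies these conditions. They give $|\mu_h^\top y|(\mathcal S)\le\sqrt d\,\|y\|$ for all $y\in\mathbb R^d$.

**Value Function and Optimal Policy.** A policy may randomize and use the history of the current episode. Its value is $V^\pi=\beta^{-1}\log\mathbb E_\pi[e^{\beta G}]$, where $G=\sum_h r_h(s_h,a_h)$. As in Zhang et al. (2024), the expectation includes the policy's randomization. By backward induction, a deterministic Markov policy $\pi^*$ attains $V^*=\sup_\pi V^\pi$. We set $\mathrm{SubOpt}(\pi)=V^*-V^\pi$. The tilted trajectory law $\mathbb Q^\pi$ has density $e^{\beta(G-V^\pi)}$ with respect to the trajectory law of $\pi$.

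**Risk-Sensitive Offline RL.** We use two standard assumptions.

**Assumption 2.1 (Offline Dataset).** The data are $K\ge1$ independent trajectories $(s_h^\tau,a_h^\tau,r_h^\tau)_{h\le H}$ of a behavior policy $\pi^{\rm b}$.

**Assumption 2.2 (Data Coverage).** For every $h$, $\mathbb E_{\pi^{\rm b}}[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\succeq\kappa I$.

## 3 Suboptimality Analysis of Hedging

For $\beta>0$ we have $e^{\beta(V^\pi-H)}=\mathbb E_\pi\prod_h e^{\beta(r_h-1)}$. We therefore consider maximizing $\mathbb E_\pi\prod_hg_h(s_h,a_h)$ for weights $g_h:\mathcal S\times\mathcal A\to[0,1]$. At each step some state-action pairs are declared *trusted*, and we set $\bar g_h=g_h\mathbf 1\{\text{trusted}\}$.

Fix an integer $L\ge1$ and an exponent $\xi\in(0,1]$, and put

$$D=12dL,\qquad R=2D^{1+1/\xi},\qquad \alpha=\frac1{4d^{3/2}R},\qquad \eta=\frac{\alpha}{3L}.\tag{1}$$

For a starting point $(h,s)$ and a Markov policy $\pi$, define the weighted law

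$$\nu_t^\pi(E)=\mathbb E_\pi\Big[\mathbf 1\{s_t\in E\}\prod_{j=h}^{t-1}g_j(s_j,a_j)\,\Big|\,s_h=s\Big].$$

For deterministic $\pi$, define the kernel $\mathcal T_t^\pi(s',\cdot)=g_t(s',\pi_t(s'))\,\mathbb P_t(\cdot\mid s',\pi_t(s'))$. Define $\bar\nu_t^\pi$ and $\bar{\mathcal T}_t^\pi$ in the same way with $\bar g$ in place of $g$.

**Restarting and Hedging.** Cut the horizon into blocks of $L$ steps, the last possibly shorter. For $h\le t$ in one block, a *portfolio* for $(h,s,t)$ is a list of $d$ Markov policies $\pi^1,\dots,\pi^d$ for steps $h,\dots,t$. We write $\omega_{t+1}=\frac1d\sum_i\nu_{t+1}^{\pi^i}$.

The *hedging policy* $\hat\pi$ begins with a restart at $(1,s_1)$. On a restart at $(h,s)$, it draws $t$ uniformly from the remaining steps of the block, including $h$. It follows a uniformly drawn member of the portfolio for $(h,s,t)$ through step $t$, and then restarts at $(t+1,s_{t+1})$.

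We need two properties of the portfolios.

- **(P1)** For $t=h$: $\ g_h(s,a)\,\mathbb P_h(\cdot\mid s,a)\le 2d\,\omega_{h+1}$ for every action $a$.
- **(P2)** For $t>h$: for every deterministic Markov $\pi$ there are a set $O\subseteq\mathcal S$ and a nonnegative measure $\sigma$ with

$$\bar\nu_t^\pi(O)\le\frac{6d}R,\qquad(\mathbf 1_{O^c}\bar\nu_t^\pi)\bar{\mathcal T}_t^\pi\le12d\,\omega_{t+1}+\sigma,\qquad\sigma(\mathcal S)\le12d^{3/2}\alpha^2.$$

A block is *good* if (P2) holds for all its triples $(h,s,t)$. Let $n_{\rm un}$ denote the number of untrusted pairs on a trajectory.

**Lemma 3.1.** *Suppose that (P1) always holds and that $n_{\rm bad}$ blocks are not good. Then, for every deterministic Markov $\pi$,*

$$\mathbb E_{\hat\pi}\prod_{h=1}^Hg_h\ \ge\ (2D)^{-\lceil H/L\rceil}D^{-Ln_{\rm bad}}\Big(\mathbb E_\pi\Big[D^{-2n_{\rm un}}\prod_{h=1}^Hg_h\Big]\Big)^{1+\xi}.$$

The errors in (P2) are additive, and they can be exponentially larger than the objective. Nevertheless, the conclusion has no additive error. When $\pi$ escapes from a portfolio, the hedging policy can follow it by restarting at that moment, at the price of a factor $D$. Escapes have weight at most about $D^{-1/\xi}$, so this price is only the $\xi$-th power of a price that $\pi$ itself has paid.

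## 4 Algorithm

Our algorithm is the hedging policy with the portfolios constructed below. Ties are broken by fixed measurable rules.

### 4.1 Trusted Pairs and Short-Range Planning

Split the trajectories into two halves, one used at odd steps and the other at even steps. Sums over $\tau$ at step $h$ run over the corresponding half. Let $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$ and

$$\Lambda_h=I+\sum_\tau\phi_h^\tau\phi_h^{\tau\top},\qquad\gamma=c_0d\sqrt{\log\frac{dK}{\eta\delta}},$$

where $\delta\in(0,1)$ and $c_0\ge2$ is an absolute constant.

A pair is trusted at step $h$ if $\phi(s,a)$ lies in the span of the $\phi_h^\tau$ and $\gamma\|\phi(s,a)\|_{\Lambda_h^{-1}}\le\eta$. By linearity, the data determine the reward of a trusted pair exactly. Set

$$\hat r_h=r_h\mathbf 1\{\text{trusted}\},\qquad g_h=e^{\beta(\hat r_h-1)},\qquad x_h=\bar g_h\,\phi .$$

For a function $F$ from $\mathcal S$ to the unit ball of $\mathbb R^d$, let

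$$B_h[F]=\sum_\tau F(s_{h+1}^\tau)\,\phi_h^{\tau\top}\Lambda_h^{-1}.$$

Thus $B_h[F]\phi$ is the ridge estimate of $\mathbb P_hF$, and $\|B_h[F]\|_{\rm F}\le\sqrt K$. We write $\mathrm{Proj}_X$ for Euclidean projection onto $X$, and $\mathrm{clip}$ for projection onto the unit ball.

**Algorithm 1: Plan$(h,s,t,Z,v)$**, for $t>h$, a matrix $Z\in\mathbb R^{d\times d}$ and $v\in\{\pm e_1,\dots,\pm e_d\}$.

1. Let $\psi(s',a)=\mathrm{clip}(Zx_t(s',a))$ and $X_t^Z(s')=\mathrm{conv}(\{0\}\cup\{\psi(s',a):a\in\mathcal A\})$.
2. Write $F_t(s'):=\mathrm{Proj}_{X_t^Z(s')}(v/\eta)$ as $\sum_a\lambda(a|s')\psi(s',a)$, with $\lambda\ge0$ and $\sum_a\lambda(a|s')\le1$. Choose a probability vector $\pi_t(\cdot|s')\ge\lambda(\cdot|s')$.
3. For $j=t-1,\dots,h$:
   - let $B_j=B_j[F_{j+1}]$ and $X_j(s')=\mathrm{conv}\{x_j(s',a):a\in\mathcal A\}$;
   - write $f_j(s'):=\mathrm{Proj}_{X_j(s')}(B_j^\top v/\eta)$ as a convex combination $\sum_a\pi_j(a|s')x_j(s',a)$;
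   - let $F_j=\mathrm{clip}(B_jf_j)$.
4. Return the policy $\pi$ and the vector $z=F_h(s)$.

The projections are smooth substitutes for greedy maximization. Since $\mathrm{Proj}_X(w/\eta)$ maximizes $w^\top x-\frac\eta2\|x\|^2$ over $X$, every closed convex subset $X$ of the unit ball satisfies

$$w^\top\mathrm{Proj}_X(w/\eta)\ge\max_{x\in X}w^\top x-\eta/2.\tag{2}$$

### 4.2 Portfolio Construction

**Algorithm 2: Portfolio$(h,s,t)$.**

1. If $t=h$, return $d$ actions $a_1,\dots,a_d$ such that every $(g_h\phi)(s,a)$ is a combination of the $(g_h\phi)(s,a_i)$ with coefficients in $[-2,2]$ (Lemma G.1).
2. Otherwise, initialize a list $\mathcal Y$ with the *seeds* $\alpha^2e_1,\dots,\alpha^2e_d$, labeled by arbitrary policies. Set $M=\alpha^2I$.
3. While $|(M^{-1}y)_i|>2$ for some $y\in\mathcal Y$ and some $i$, replace column $i$ of $M$ by $y$.
4. Set $Z=M^{-1}/R$. For each $v\in\{\pm e_1,\dots,\pm e_d\}$, compute $(\pi_v,z_v)=\mathrm{Plan}(h,s,t,Z,v)$.
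5. If some $v$ has $v^\top z_v>2/R$ and $\|RMz_v\|\le2$, add $RMz_v$ to $\mathcal Y$ with label $\pi_v$ and go to Line 3. Otherwise return the labels of the columns of $M$.

Each addition forces a replacement, and each replacement at least doubles $|\det M|$. All columns have norm at most $2$, so there are at most $d\log_2(2/\alpha^2)$ replacements. A restart therefore costs $\mathrm{poly}(d,L,K,|\mathcal A|,1/\xi)$ arithmetic operations and projections onto convex hulls. The policy never plans beyond the current block.

## 5 Main Results

**Suboptimality Bounds for the Hedging Policy.** The first result needs no coverage assumption.

**Theorem 5.1.** *Let $\beta>0$ and let Assumption 2.1 hold. With probability at least $1-H\delta$, every deterministic Markov policy $\pi$ satisfies*

$$V^\pi-V^{\hat\pi}\le\xi(H-V^\pi)+\Big\lceil\frac HL\Big\rceil\frac{\log 2D}\beta+\Big(2+\frac{4\log D}\beta\Big)\mathbb E_{\mathbb Q^\pi}[n_{\rm un}].$$

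The first term is a relative error in the cost $H-V^\pi$. The last term says that a step about which the data are silent costs only $O(1+\beta^{-1}\log D)$, however much of the return depends on it.

For the remaining statements, let

$$\Delta=\frac d{\beta\varepsilon},\qquad\iota=32+\log\Delta,\qquad T_0=\frac{2\log\Delta}{\beta\varepsilon^2}.$$

The letters $c$ and $C$ denote positive absolute constants.

**Theorem 5.2.** *Let Assumptions 2.1 and 2.2 hold, with $0<\varepsilon\le1$ and $0<\beta\le1/\varepsilon$. Take $L=\lceil\iota^2/(\beta\varepsilon)\rceil$, $\xi=\varepsilon(1-16/\iota)$ and $\delta=\varepsilon/L^2$. If $K\ge3$ and*

$$\frac K{\log K}\ \ge\ \frac1\kappa\,(C\iota^2\Delta)^{2/\varepsilon+8},$$

*then $\mathbb E[\mathrm{SubOpt}(\hat\pi)]\le\varepsilon H$ for every horizon $H\ge L$.*

The sample size does not depend on $H$, even logarithmically. The algorithm also accepts any known weights $g_h$, such as indicators of staying in a safe set or ending in a goal set.

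**Corollary 5.3 (Rare goals).** *Let $g_h:\mathcal S\times\mathcal A\to[0,1]$ be known, and let $p_*=\max_\pi\mathbb E_\pi\prod_hg_h$. Run the algorithm with these weights and $L=H$. Under Assumptions 2.1 and 2.2, if $K\kappa\ge C\xi^{-1}(12dH)^{2/\xi+7}\log(2dHK/\delta)$, then with probability at least $1-2H\delta$,*

$$\mathbb E_{\hat\pi}\prod_hg_h\ \ge\ \frac{p_*^{1+\xi}}{24dH}.$$

**Lower Bound.** The exponent $2/\varepsilon$ cannot be improved.

**Theorem 5.4.** *Let $d\ge360$, $0<\varepsilon\le1/8$, $0<\beta\le1/\varepsilon$, $H\ge T_0/\varepsilon$ and $\kappa\le1/(50dT_0)$. Suppose that*

$$K\le(c\Delta)^{2/\varepsilon-8}.$$

*Then every learner has $\mathbb E[\mathrm{SubOpt}(\hat\pi)]>\varepsilon H$ on some linear MDP and behavior policy satisfying Assumption 2.2.*

Let $K^*$ be the least $K$ for which some learner has expected suboptimality at most $\varepsilon H$ on all instances with parameters $(d,H,\kappa,\beta)$. Taking logarithms in Theorems 5.2 and 5.4 gives the following.

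**Corollary 5.5.** *Fix $\beta>0$ and $q\ge3$, and let $\kappa=\Delta^{-q}$. As $\varepsilon\to0$,*

$$\log K^*=(2+o(1))\,\frac{\log(d/\varepsilon)}\varepsilon,$$

*uniformly over $d\ge360$ and $H\ge\max\{\lceil\iota^2/(\beta\varepsilon)\rceil,\,T_0/\varepsilon\}$.*

**Where the Exponential Remains.** Each unusual feature of Theorem 5.2 is necessary.

**Theorem 5.6.** *Let $H\ge4$ be even, $d=3$, $\kappa=1/4$ and $K\le e^{|\beta|H/4}/3$. In each of (a)–(c), the conclusion holds with probability at least $1/3$ on some instance.*

- *(a) Risk aversion. If $\beta<0$, any learner has $\mathrm{SubOpt}\ge H/4$.*
- *(b) Certificates. If $\beta>0$ and a statistic $\underline V$ satisfies $\Pr(\underline V\le V^*)\ge1/2$ on every instance, then $\underline V\le V^*-H/4$.*
- *(c) Deterministic policies. If $\beta>0$, any learner that outputs a deterministic policy has $\mathrm{SubOpt}\ge H/4$.*

*Now let $\beta>0$, $H=3\ell$ with $\ell\ge2$, $d=4\ell+2$, $\kappa=1/(2d)$ and $K\le e^{\beta H/6}/6$.*

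- *(d) Markov policies. Any learner that outputs a Markov policy, randomized or not, has on some instance, with probability at least $1/4$,*

$$\mathrm{SubOpt}\ \ge\ \frac H6\min\Big\{1,\frac1{3\beta}\Big\}-\frac{\log4}\beta .$$

**Comparison with Existing Results.** Fix $\beta>0$ and a small $\varepsilon$. The worst-case bounds of Zhang et al. (2024) need $e^{\Omega(\beta H)}$ trajectories to reach suboptimality $\varepsilon H$, whereas Theorem 5.2 needs $\tilde O(\mathrm{poly}(d)/\kappa)$. No sharper analysis of their algorithms can close this gap. Part (d) of Theorem 5.6 rules out their whole policy class. Part (b) rules out the standard pessimistic argument, which bounds the suboptimality by $V^*-\underline V$.

Our results do not contradict the known exponential lower bounds, which concern much finer accuracy. Nor do they give a sample size polynomial in $1/\varepsilon$ at long horizons; Theorem 5.4 shows that none exists.

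## 6 Theoretical Analysis

We outline the arguments here. Complete proofs are in the appendix.

### 6.1 Proof Sketch of Theorems 5.1 and 5.2

The weighted law of $s_{t+1}$ is linear in the weighted mean feature at step $t$. Since weighted laws are nonnegative, a spanner of the mean features dominates all of them up to a factor $O(d)$.

Algorithm 2 measures features in its current basis $M$, so its estimation errors are small relative to that basis and are absorbed into this factor. What remains is the set of states whose features are clipped, which has weight $O(d/R)$, and the contribution of the seeds. This is (P2), and Lemma 3.1 then gives Theorem 5.1.

Under Assumption 2.2, all pairs are trusted with high probability once $K\kappa$ exceeds roughly $\eta^{-2}\approx D^{2/\xi}$. A failed regression damages only its own block, so no union bound over the horizon is needed.

### 6.2 Proof Sketch of Theorems 5.4 and 5.6

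The hard instance consists of rounds. In each round one of $N\asymp\Delta$ options, each a time and an action, succeeds with probability $p$. The data reveal $p$ only by extrapolation from nearly fair coins, so $p\approx K^{-1/2}$ is undetectable. A round of about $\beta^{-1}\log(1/p)$ steps makes success worthwhile, and guessing costs about $\beta^{-1}\log N$ per round. The loss per step is therefore about $2\log N/\log K$.

For Markov policies, one unseen transition drops the agent at an unknown point of a circle. The agent must then walk straight, in an unknown direction, to reach a second one. A policy with memory chooses a direction once. A Markov policy must choose again at every crossing of two such paths.

## 7 Conclusion

At accuracy $\varepsilon H$, the two signs of the entropic risk behave very differently. Risk aversion requires a sample size exponential in the horizon. Risk seeking, with polynomial coverage, requires $(d/\varepsilon)^{(2+o(1))/\varepsilon}$ trajectories at all long horizons, provided the learner hedges. Our bounds still differ by a factor $O(\iota^2)$ in the base and an additive constant in the exponent. We also leave open the exact exponent when $\kappa$ is of order $1/d$.

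# Appendix

## A Proof of Lemma 3.1

Fix $\pi$ and drop it from the notation for kernels. Let $U_h(s)$ be the expectation of $\prod_{j\ge h}g_j$ under the hedging policy restarted at $(h,s)$, with $U_{H+1}=1$. Define $W_{H+1}=1$ and

$$W_h=\bar{\mathcal T}_hW_{h+1}+D^{-2}(\mathcal T_h-\bar{\mathcal T}_h)W_{h+1}.$$

Then $W_1(s_1)=\mathbb E_\pi[D^{-2n_{\rm un}}\prod_hg_h]$. If $k$ is the last step of the block containing $h$, the definition of $\hat\pi$ gives

$$U_h(s)\ge\frac1L\sum_{t=h+1}^{k+1}\omega_t(U_t).\tag{3}$$

Keeping only the first term and using (P1), we get

$$U_h\ge D^{-1}\mathcal T_hU_{h+1}.\tag{4}$$

Each $\mathcal T_h(s,\cdot)$ has mass at most one. By Jensen's inequality, for any constant $c_1>0$,

$$U_{h+1}\ge c_1W_{h+1}^{1+\xi}\quad\Longrightarrow\quad U_h\ge\frac{c_1}D(\mathcal T_hW_{h+1})^{1+\xi}\ge\frac{c_1}DW_h^{1+\xi}.\tag{5}$$

So any block reduces the constant by a factor of at most $D^L$. It remains to show that a good block reduces it by at most $2D$.

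Consider a good block with last step $k$, and suppose $U_{k+1}\ge c_1W_{k+1}^{1+\xi}$. Put $c_2=c_1/(2D)$. We prove $U_h\ge c_2W_h^{1+\xi}$ by backward induction on $h$ within the block. Fix $s$. If $(s,\pi_h(s))$ is untrusted, then $W_h(s)=D^{-2}\mathcal T_hW_{h+1}(s)$, and the claim follows from the first inequality in (5). So assume that this pair is trusted.

**Decomposing the flow of $\pi$.** Let $\rho_{h+1}=\mathcal T_h(s,\cdot)$. For $t=h+1,\dots,k$, let $O_t$ be the set given by (P2) for $(h,s,t)$. With $\wedge$ denoting the minimum of measures, define

$$\begin{aligned}
\rho_{t+1}&=\big((\mathbf 1_{O_t^c}\rho_t)\bar{\mathcal T}_t\big)\wedge12d\,\omega_{t+1},&\chi_t&=\mathbf 1_{O_t}\rho_t,\\
\sigma_{t+1}&=(\mathbf 1_{O_t^c}\rho_t)\bar{\mathcal T}_t-\rho_{t+1},&u_{t+1}&=(\mathbf 1_{O_t^c}\rho_t)(\mathcal T_t-\bar{\mathcal T}_t).
\end{aligned}$$

These measures are nonnegative. For $h<t\le k+1$ we have $\rho_t\le\bar\nu_t^\pi$ and $\rho_t\le12d\,\omega_t$, using (P1) when $t=h+1$. Hence (P2) gives

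$$\chi_t(\mathcal S)\le6d/R,\qquad\sigma_{t+1}(\mathcal S)\le12d^{3/2}\alpha^2.$$

Also $u_{t+1}(\mathcal S)\le\rho_t(\mathcal S)-\rho_{t+1}(\mathcal S)$, so $\sum_tu_{t+1}(\mathcal S)\le1$.

Below, each measure is applied to the function $W$ or $U$ with the same time index. Unrolling the recursion for $W$ yields

$$W_h(s)=\rho_{k+1}(W)+\sum_{t=h+1}^k\Big[\chi_t(W)+\sigma_{t+1}(W)+D^{-2}u_{t+1}(W)\Big].\tag{6}$$

**Following each piece.** By (3), $U_h(s)\ge D^{-1}\sum_{t=h+1}^{k+1}\rho_t(U)$. For $t\le k$, applying (4) on $O_t^c$ gives

$$\rho_t(U)\ge\chi_t(U)+D^{-1}(\sigma_{t+1}+u_{t+1})(U).$$

The induction hypothesis and the identity $c_1/D=2c_2$ now give

$$\frac{U_h(s)}{c_2}\ge2\rho_{k+1}(W^{1+\xi})+\sum_{t=h+1}^k\Big[D^{-1}\chi_t(W^{1+\xi})+D^{-2}(\sigma_{t+1}+u_{t+1})(W^{1+\xi})\Big].\tag{7}$$

**Comparing the two sums.** For nonnegative measures $\lambda_i$ and positive numbers $p_i,q_i$, Hölder's inequality gives

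$$\Big(\sum_ip_i\lambda_i(W)\Big)^{1+\xi}\le\Big(\sum_iq_i\lambda_i(W^{1+\xi})\Big)\Big(\sum_ip_i^{1+1/\xi}q_i^{-1/\xi}\lambda_i(\mathcal S)\Big)^{\xi}.$$

Take the $p_i$ from (6) and the $q_i$ from (7). By (1), the last sum is at most

$$2^{-1/\xi}+D^{1/\xi}\frac{6dL}R+12D^{2/\xi}d^{3/2}L\alpha^2+D^{-2}\le\frac12+\frac14+\frac1{64D}+\frac1{D^2}<1.$$

Thus $W_h(s)^{1+\xi}\le U_h(s)/c_2$, which completes the induction. Multiplying the losses over all blocks proves the lemma. ∎

## B Proof of Theorem 5.1

Let $\mathcal F_j$ consist of the following functions, for all $v\in\{\pm e_1,\dots,\pm e_d\}$:

$$\begin{aligned}
&s\mapsto\mathrm{Proj}_{X_j^Z(s)}(v/\eta),&&\|Z\|_{\rm F}\le2d/\alpha^2,\\
&s\mapsto\mathrm{clip}\big(B\,\mathrm{Proj}_{X_j(s)}(B^\top v/\eta)\big),&&\|B\|_{\rm F}\le\sqrt K.
\end{aligned}$$

For $j<H$, let $\mathcal E_j$ be the event that

$$\|B_j[F]\,x_j(s,a)-\bar g_j(s,a)\,\mathbb P_jF(s,a)\|\le\eta\quad\text{for all }F\in\mathcal F_{j+1}\text{ and all }(s,a).$$

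We use three lemmas, proved in Appendix F.

**Lemma B.1.** *$\Pr(\mathcal E_j)\ge1-\delta$ for each $j<H$.*

**Lemma B.2.** *Let $h<t$ lie in one block and let $\|Z\|_{\rm F}\le2d/\alpha^2$. On $\bigcap_{j=h}^{t-1}\mathcal E_j$, the output $(\pi,z)$ of Algorithm 1 satisfies*

$$\|z-\bar\nu_t^\pi(F_t)\|\le\alpha,\qquad\bar\nu_t^{\pi'}\Big(\max_a\,(v^\top\psi(\cdot,a))_+\Big)\le v^\top z+\alpha$$

*for every Markov policy $\pi'$.*

**Lemma B.3.** *Algorithm 2 always satisfies (P1). On $\bigcap_{j=h}^{t-1}\mathcal E_j$, it satisfies (P2) for $(h,s,t)$ and every $s$.*

By these lemmas, $n_{\rm bad}$ is at most the number $n_{\rm fail}$ of events $\mathcal E_j$ that fail, and $\mathbb E[n_{\rm fail}]\le H\delta$.

Since $\hat r_h\le r_h$, we have $e^{\beta(V^{\hat\pi}-H)}\ge\mathbb E_{\hat\pi}\prod_hg_h$. Since $\sum_h\hat r_h\ge G-n_{\rm un}$, Jensen's inequality under $\mathbb Q^\pi$ gives

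$$\log\mathbb E_\pi\Big[D^{-2n_{\rm un}}\prod_hg_h\Big]\ge\beta(V^\pi-H)-(\beta+2\log D)\,\mathbb E_{\mathbb Q^\pi}[n_{\rm un}].$$

Take logarithms in Lemma 3.1, divide by $\beta$, and use $1+\xi\le2$:

$$V^\pi-V^{\hat\pi}\le\xi(H-V^\pi)+\Big\lceil\frac HL\Big\rceil\frac{\log2D}\beta+\Big(2+\frac{4\log D}\beta\Big)\mathbb E_{\mathbb Q^\pi}[n_{\rm un}]+\frac{L\log D}\beta\,n_{\rm fail}.\tag{8}$$

With probability at least $1-H\delta$ we have $n_{\rm fail}=0$. ∎

## C Proofs of Theorem 5.2 and Corollary 5.3

Suppose first that

$$K\kappa\ge6\gamma^2/\eta^2.\tag{9}$$

Then $K\ge2$, so each half contains at least $K/3$ trajectories. By Lemma G.3, at any given step $\sum_\tau\phi_h^\tau\phi_h^{\tau\top}\succeq(K\kappa/6)I$, except with probability $de^{-K\kappa/24}\le de^{-\gamma^2/4}\le\delta$. When this holds, (9) makes every pair trusted at that step.

Since $1/\eta=2\sqrt d\,D^{2+1/\xi}\le D^{5/2+1/\xi}$, condition (9) follows from

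$$K\kappa\ge6c_0^2\,D^{7+2/\xi}\log\frac{dK}{\eta\delta}.\tag{10}$$

**Proof of Corollary 5.3.** The hypothesis implies (10) with $D=12dH$. Lemmas B.1–B.3 hold unchanged for fixed weights $g_h$. With probability at least $1-2H\delta$, all blocks are good and all pairs are trusted. Apply Lemma 3.1 to a deterministic Markov policy attaining $p_*$. ∎

**Proof of Theorem 5.2.** Since $\beta\varepsilon\le1$, we have

$$L\ge\iota^2,\qquad\frac1{\beta L}\le\frac\varepsilon{\iota^2},\qquad D\le24\iota^2\Delta,\qquad\log2D\le2\iota .$$

Also $1/\xi\le(1+32/\iota)/\varepsilon$, so $D^{2/\xi}\le(e^{64}D)^{2/\varepsilon}$. The logarithm in (10) is $\log K+O(\varepsilon^{-1}\log D)=O(e^{1/\varepsilon}D\log K)$. Hence the hypothesis implies (10) when $C$ is large enough.

The expected number of steps that have any untrusted pair is then at most $H\delta$. Take expectations in (8) with $\pi=\pi^*$, and use $\lceil H/L\rceil\le2H/L$:

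$$\frac{\mathbb E[\mathrm{SubOpt}(\hat\pi)]}H\le\xi+\frac{4\iota}{\beta L}+\Big(2+\frac{8\iota}\beta\Big)\delta+\frac{2\iota L}\beta\delta\le\xi+\frac{(4+2+8+2)\varepsilon}\iota=\varepsilon.\qquad∎$$

## D Proof of Theorem 5.4

**Parameters.** Take $c=1/(648e^6)$ and set

$$n=\lfloor d/36\rfloor-4,\qquad w=\lceil1/(\beta\varepsilon)\rceil,\qquad m=\lceil1/\varepsilon\rceil,\qquad N=nw.$$

Then $\Delta/72\le N\le\Delta$. Since $K\ge1$, the hypothesis forces $c\Delta\ge1$, so $N\ge9e^6$. Define

$$\ell=\Big\lfloor\frac{(1-2\varepsilon)\log(N/3)}{\beta\varepsilon}\Big\rfloor-w,\qquad p=Ne^{-\beta\ell},\qquad T=m(\ell+w)\le T_0,\qquad J=\lfloor H/T\rfloor .$$

From $\beta(w+1)\le3/\varepsilon$ we get $e^{\beta\ell}\ge N^{1/\varepsilon-2}(3e^3)^{-1/\varepsilon}$. Since $\varepsilon\le1/8$,

$$\frac1{(Np)^2}=\frac{e^{2\beta\ell}}{N^4}\ge\Big(\frac N{9e^6}\Big)^{2/\varepsilon-8}\ge K.\tag{11}$$

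In particular, $\ell\ge1$ and $p\le1/N$.

**The instances.** The states are $\mathsf{lab}=s_1$, $\mathsf{ready}$, $\mathsf{win}$ and $\mathsf{dead}$. We use $n+4$ coordinates, called *rows*, indexed by the four states and by $1,\dots,n$. Each row has a reward and a next-state law at each step. The corresponding coordinates of $\theta_h$ and $\mu_h$ are three times these, and all other coordinates are zero.

The vectors $3\phi(s,a)$ are as follows, with actions duplicated to obtain a common action set.

- At $\mathsf{win}$ and $\mathsf{dead}$, they are $e_{\mathsf{win}}$ and $e_{\mathsf{dead}}$ respectively.
- At $\mathsf{ready}$, the action *wait* has $e_{\mathsf{ready}}$, and the action *jump $i$* has $2e_i-e_{\mathsf{win}}$, for $i\le n$.
- At $\mathsf{lab}$, there are at most $2d$ *probes*: $e_i$ for every row $i$, and $e_{\mathsf{lab}}\pm e_j$ for every other coordinate $j$.

The episode consists of $J$ cycles of $m$ rounds. Each round is a window of $w$ steps followed by a payout of $\ell$ steps. Round $b$ has a hidden option $o_b\in[w]\times[n]$. The rows behave as in the table, with reward $0$ unless stated.

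| Row | Step $j$ of the window | Payout |
|---|---|---|
| $\mathsf{lab}$ | to $\mathsf{lab}$ | to $\mathsf{lab}$ |
| $\mathsf{dead}$ | to $\mathsf{dead}$ | to $\mathsf{dead}$ |
| $\mathsf{ready}$ | to $\mathsf{ready}$ if $j<w$, else to $\mathsf{dead}$ | to $\mathsf{dead}$ |
| $\mathsf{win}$ | to $\mathsf{win}$ | reward $1$; to $\mathsf{win}$, but to $\mathsf{ready}$ at the last step |
| $i\le n$ | to $\mathsf{win}$ with probability $\frac12(1+p\mathbf 1\{o_b=(j,i)\})$, else to $\mathsf{dead}$ | same as row $\mathsf{win}$ |

There is one exception: at the last step of each cycle, and at all steps after the last cycle, every row leads to $\mathsf{lab}$. Steps after the last cycle pay nothing.

Jump $i$ at window step $j$ leads to $\mathsf{win}$ with probability $p\mathbf 1\{o_b=(j,i)\}$, and otherwise to $\mathsf{dead}$. So all transition laws and rewards are valid. Moreover $\|\phi\|\le1$, $\|\theta_h\|\le3\sqrt{n+4}$, and $\sum_{s'}\|\mu_h(s')\|\le6\sqrt{n+4}\le\sqrt d$. The instances therefore also satisfy the normalization of Zhang et al. (2024).

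At $\mathsf{lab}$, the behavior policy takes a uniform probe with probability $1/T$, and the probe $e_{\mathsf{lab}}$ otherwise. It never jumps. At every step it is at $\mathsf{lab}$ with probability at least $(1-1/T)^{T-1}\ge1/e$. The outer products of the probe vectors sum to at least $I$. Hence its feature second moment is at least $I/(18edT)\succeq\kappa I$.

**The optimal value.** In each cycle, a policy that knows the options can probe row $\mathsf{win}$ at the first step and jump correctly in every later round. Therefore

$$e^{\beta V^*}\ge\big(p^{m-1}e^{\beta\ell m}\big)^J=e^{\beta\ell J}N^{J(m-1)}.\tag{12}$$

**The posterior.** Draw the $o_b$ independently and uniformly. Let $\mathcal D$ denote the data together with the learner's random seed. Each factor of the likelihood involves at most one $o_b$, so the $o_b$ remain independent given $\mathcal D$. Put $q_b=\max_o\Pr(o_b=o\mid\mathcal D)$.

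Fix the other options, and compare the data law for $o_b=o$ with the law obtained by setting $p=0$ in round $b$. At most one transition per trajectory is affected, and $\mathrm{KL}(\mathrm{Ber}(\frac{1+p}2)\,\|\,\mathrm{Ber}(\frac12))\le p^2$. By Pinsker's inequality and (11), the total variation distance is at most $\sqrt{Kp^2/2}\le1/N$. Since $\mathbb E[q_b]$ is the success probability of the best guess of $o_b$, it follows that $\mathbb E[q_b]\le2/N$.

**The learner's value.** Given $\mathcal D$, draw the options from the posterior and run one episode of $\hat\pi$. Let $I_b$ indicate a successful jump from $\mathsf{ready}$ in round $b$. Let $\mathcal B$ be the set of the $J(m-1)$ rounds that are not first in their cycle.

Within a cycle, nothing is earned before the first use of a row other than $\mathsf{lab}$. The round containing that use pays at most $\ell$. Every later round starts at $\mathsf{ready}$ or $\mathsf{dead}$ and pays $\ell I_b$. Hence $G\le\ell J+\ell\sum_{b\in\mathcal B}I_b$.

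There is at most one jump per round, and no transition that precedes a jump in round $b$ depends on $o_b$. So, given $\mathcal D$ and the episode before round $b$, the event $I_b=1$ has probability at most $pq_b$. The conditional mean of $e^{\beta\ell I_b}$ is therefore at most $1+Nq_b$, and

$$\mathbb E\big[e^{\beta V^{\hat\pi}}\,\big|\,\mathcal D\big]\le e^{\beta\ell J}\prod_{b\in\mathcal B}(1+Nq_b).$$

Applying Jensen's inequality twice gives $\beta\,\mathbb E[V^{\hat\pi}]\le\beta\ell J+J(m-1)\log3$. Combine this with (12), $J\ge(1-\varepsilon)H/T$ and $m-1\ge(1-\varepsilon)m$:

$$\mathbb E[\mathrm{SubOpt}(\hat\pi)]\ge\frac{J(m-1)}\beta\log\frac N3\ge H\,\frac{(1-\varepsilon)^2\log(N/3)}{\beta(\ell+w)}\ge\frac{(1-\varepsilon)^2}{1-2\varepsilon}\,\varepsilon H>\varepsilon H.$$

Some choice of the options attains at least this average. ∎

## E Proof of Theorem 5.6

All features in this appendix are standard basis vectors. We again call the coordinates rows.

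**Parts (a)–(c).** There are states $s_1,\mathsf a,\mathsf b$ and actions $1,2,3$. Let $\phi(s_1,i)=e_i$, $\phi(\mathsf a,i)=e_{\min\{i,2\}}$ and $\phi(\mathsf b,i)=e_3$. In the null instance, rows 1 and 2 lead to $\mathsf a$, and row 3 leads to $\mathsf b$. In instance $o\in\{1,2\}$, row $o$ at one step $h_0$ leads to $\mathsf b$ with probability $p=e^{-|\beta|H/4}\le1/3$.

The behavior policy is uniform at step 1, and uniform on $\{1,2\}$ afterwards. At every step, every row has probability at least $(1-p/2)/3>1/4$. The data law in instance $o$ is at least $(1-p)^K\ge2/3$ times the null law. Consequently, if each possible output fails for at least one $o$, then the learner fails with probability at least $1/3$ for some $o$.

For (a), let $h_0=1$. Rows 1 and 2 always pay $1$ and row 3 pays $0$, so $V^*=H$. For any policy there is an $o$ such that its first action lies in $\{o,3\}$ with probability at least $1/2$. In that instance $G\le1$ with probability at least $p/2$, so

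$$V^\pi\le1+\frac H4+\frac{\log2}{|\beta|}\le\frac{3H}4 .$$

The last step uses $H\ge4$ and $|\beta|H/4\ge\log3$.

For (b) and (c), let $h_0=H/2$. Rows 1 and 2 pay $1$ exactly when $h\le H/2$, and row 3 pays $1$ exactly when $h>H/2$. The return is $H$ if the rare transition occurs, and $H/2$ otherwise. So $V^*=H/2$ in the null instance and $V^*\ge3H/4$ in the others.

In (b), the event $\underline V\le H/2$ has null probability at least $1/2$, and hence probability at least $1/3$ in instance 1. In (c), a deterministic policy uses one fixed row at step $h_0$, so its value is $H/2$ for at least one $o$.

**Part (d).** The states are $s_1,\mathsf a,\mathsf b$ and the points of $\mathbb Z_{2\ell}$. The $d$ rows are $\mathsf a$, $\mathsf b$, and $(x,\varsigma)$ for $x\in\mathbb Z_{2\ell}$ and $\varsigma=\pm1$. Every row is available at $s_1$. At $\mathsf a$ and $\mathsf b$ only their own rows are available, and at $x$ the two rows $(x,\pm1)$ are available.

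In the null instance, rows $\mathsf a$ and $\mathsf b$ lead to their own states, and row $(x,\varsigma)$ leads to $x+\varsigma$. Row $\mathsf a$ pays $1$ in the first third of the episode, the rows $(x,\varsigma)$ pay $1$ in the second third, and row $\mathsf b$ pays $1$ in the last third. All other rewards are zero.

Instance $(x,\varsigma)$ adds two transitions, each of probability $p=e^{-\beta\ell/2}\le1/6$:

- at step $\ell$, from row $\mathsf a$ to the point $x$;
- at step $2\ell$, from row $(x+\varsigma(\ell-1),\varsigma)$ to $\mathsf b$.

The behavior policy is uniform over the available rows. Every row then has probability at least $(1-p)/d\ge\kappa$ at every step. The data law is at least $(1-p)^{2K}\ge2/3$ times the null law.

The return equals $\ell$ times one plus the number of rare transitions. Hence $e^{\beta V^*}\ge p^2e^{3\beta\ell}=e^{2\beta\ell}$. Using both transitions requires $\ell$ consecutive moves in direction $\varsigma$. Starting from $x$, a Markov policy $\pi$ makes these moves with probability

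$$\Pi(x,\varsigma)=\prod_{j=0}^{\ell-1}\pi_{\ell+1+j}(\varsigma\mid x+\varsigma j).$$

Therefore

$$e^{\beta V^\pi}\le e^{2\beta\ell}\big(e^{-\beta\ell}+2e^{-\beta\ell/2}+\Pi(x,\varsigma)\big).\tag{13}$$

Call $(x,\varsigma)$ *served* if $\Pi(x,\varsigma)\ge2^{-\ell/4}$. Fix a parity of $x$, and let $n_+$ and $n_-$ count the served pairs of that parity in the two directions. If $x$ and $x'$ have the same parity, the paths $(x,+1)$ and $(x',-1)$ occupy the same state for exactly one $j$. Their two factors there have product at most $1/4$, and different pairs of paths use different factors. Multiplying $\Pi$ over the served pairs gives

$$2^{-(n_++n_-)\ell/4}\le4^{-n_+n_-},$$

which forces $\min\{n_+,n_-\}\le\ell/4$. Each parity has $\ell$ pairs per direction, so every Markov policy leaves at least $3/8$ of the instances unserved.

Some instance is therefore unserved with null probability at least $3/8$, and with probability at least $1/4$ under its own data law. On that event, (13) and $\frac14\log2>\frac16$ give

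$$\beta\,\mathrm{SubOpt}\ge\ell\min\{\beta/2,\,1/6\}-\log4,$$

which is the claim. ∎

## F Proof of Lemmas for Main Theorems

### F.1 Proof of Lemma B.1

Condition on the half of the data used at step $j+1$. This fixes $\mathcal F_{j+1}$, and the half used at step $j$ is independent of it.

We first bound the covering number. Changing $B$ by $\zeta$ in Frobenius norm changes a function of the second type by at most $(1+\sqrt K/\eta)\zeta$. Changing $Z$ by $\zeta$ moves $X_{j+1}^Z(s)$ by at most $\zeta$ in Hausdorff distance.

Let $y$ and $y'$ be the projections of a point $w$ onto two closed convex subsets of the unit ball at Hausdorff distance $\zeta$. The optimality conditions give

$$\langle w-y,y'-y\rangle\le(\|w\|+1)\zeta,\qquad\langle w-y',y-y'\rangle\le(\|w\|+1)\zeta .$$

Adding them yields $\|y-y'\|^2\le2(\|w\|+1)\zeta$, which controls the functions of the first type. Since $\alpha\ge\eta$, the class $\{u^\top F:\|u\|=1,\ F\in\mathcal F_{j+1}\}$ has a $K^{-1/2}$-net in supremum norm of log-cardinality $O(d^2\log(dK/\eta))$.

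For $f$ in this class, write $\mathbb P_jf=\phi^\top w_f$ with $\|w_f\|\le\sqrt d$, and put $\epsilon_\tau(f)=f(s_{j+1}^\tau)-\phi_j^{\tau\top}w_f$. The ridge error equals

$$\phi^\top\Lambda_j^{-1}\Big(\sum_\tau\phi_j^\tau\epsilon_\tau(f)-w_f\Big).$$

Apply Lemma G.2 with a union bound over the net. For any vector $b$ we have $\|\sum_\tau\phi_j^\tau b_\tau\|_{\Lambda_j^{-1}}\le\|b\|$, so passing to the net changes the self-normalized sum by at most $2$.

Thus, for $c_0$ large enough, with probability at least $1-\delta$ the error is at most $\gamma\|\phi\|_{\Lambda_j^{-1}}$ for all $f$ and all pairs. On trusted pairs this is at most $\eta$, and $\bar g_j\le1$. On untrusted pairs, both terms in the definition of $\mathcal E_j$ vanish. ∎

### F.2 Proof of Lemma B.2

For $h\le j<t$ we have $F_{j+1}\in\mathcal F_{j+1}$. By $\mathcal E_j$, the vector $B_jf_j(s')$ is within $\eta$ of

$$\sum_a\pi_j(a|s')\,\bar g_j(s',a)\,\mathbb P_jF_{j+1}(s',a),$$

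which lies in the unit ball. So $F_j(s')$ is within $\eta$ of this vector, and also within $\eta$ of $B_jf_j(s')$. Telescoping the first of these facts gives $\|z-\bar\nu_t^\pi(F_t)\|\le L\eta\le\alpha$.

The second fact, together with (2) and $\mathcal E_j$, gives

$$v^\top F_j(s')\ge\max_av^\top B_jx_j(s',a)-\tfrac32\eta\ge\max_a\bar g_j(s',a)\,\mathbb P_j(v^\top F_{j+1})(s',a)-\tfrac52\eta .$$

Also $v^\top F_t\ge\max_a(v^\top\psi(\cdot,a))_+-\eta/2$, by (2) and $0\in X_t^Z(s')$. Unrolling along $\pi'$ loses at most $3L\eta=\alpha$ in total. ∎

### F.3 Proof of Lemma B.3

For $t=h$, apply $\mu_h^\top$ to the spanner representation. The measures $g_h(s,a_i)\mathbb P_h(\cdot\mid s,a_i)$ are nonnegative and the coefficients are at most $2$, which gives (P1).

Now let $t>h$. Whenever Line 4 is reached, the seeds have coefficients in $[-2,2]$ in the basis $M$. Hence $\|Z\|_{\rm F}\le2d/\alpha^2$, and Lemma B.2 applies to every call.

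**The candidate vectors.** Consider a call made with basis $M'$ and output $(\pi,z)$. By Lemma B.2,

$$RM'z=\bar y+RM'\zeta,\qquad\bar y=RM'\,\bar\nu_t^\pi(F_t),\qquad\|\zeta\|\le\alpha.$$

Clipping multiplies a vector by a number in $(0,1]$. So $RM'F_t(s')=\sum_a\lambda'(a|s')x_t(s',a)$ for some $0\le\lambda'\le\pi_t$. It follows that

$$\|\bar y\|\le1,\qquad0\le\mu_t^\top\bar y\le\nu_{t+1}^\pi.\tag{14}$$

The columns of $M'$ have norm at most $2$, so $\|RM'\zeta\|\le2R\sqrt d\,\alpha\le1/2$. The norm test in Line 5 therefore always passes. Hence at termination $v^\top z_v\le2/R$ for every $v$.

**The final basis.** Let the final $M$ have columns $y_i$ with labels $\pi^i$. Every earlier basis $M'$ has its columns in $\mathcal Y$, so the entries of $M^{-1}M'$ lie in $[-2,2]$. Hence

$$y_i=\bar y_i+\sum_kE_{ki}y_k,\qquad|E_{ki}|\le2R\sqrt d\,\alpha=\frac1{2d},$$

where for a seed we take $\bar y_i=y_i$ and $E_{ki}=0$. The finite measure $\Sigma=\sum_i|\mu_t^\top y_i|$ therefore satisfies $\Sigma\le\sum_i|\mu_t^\top\bar y_i|+\Sigma/2$. By (14),

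$$\Sigma\le2d\,\omega_{t+1}+2\sigma_0,\qquad\sigma_0=\alpha^2\sum_i|\mu_t^\top e_i|,\qquad\sigma_0(\mathcal S)\le d^{3/2}\alpha^2.\tag{15}$$

**Verifying (P2).** Let $\pi$ be any deterministic Markov policy. Evaluate $x_t$ and $\psi$ at $(s',\pi_t(s'))$, using the final $Z$. Termination, Lemma B.2 for $v=\pm e_i$, and $\alpha\le1/R$ give

$$\bar\nu_t^\pi(|\psi_i|)\le2(2/R+\alpha)\le6/R\qquad\text{for every }i.$$

Let $O=\{s':\|Zx_t\|>1\}$. On $O$ we have $\sum_i|\psi_i|\ge1$, so $\bar\nu_t^\pi(O)\le6d/R$. Off $O$ we have $x_t=R\sum_i\psi_iy_i$, and therefore

$$\bar{\mathcal T}_t^\pi(s',\cdot)=\mu_t^\top x_t\le R\sum_i|\psi_i|\,|\mu_t^\top y_i|.$$

Integrating against $\mathbf 1_{O^c}\bar\nu_t^\pi$ and using (15),

$$(\mathbf 1_{O^c}\bar\nu_t^\pi)\bar{\mathcal T}_t^\pi\le6\Sigma\le12d\,\omega_{t+1}+12\sigma_0 .$$

This is (P2) with $\sigma=12\sigma_0$. ∎

## G Additional Technical Lemmas

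**Lemma G.1 (Awerbuch and Kleinberg, 2008).** *Every nonempty finite subset of $\mathbb R^d$ contains $d$ elements, with repetitions allowed, such that each element of the set is a linear combination of them with coefficients in $[-2,2]$. They can be found with polynomially many arithmetic operations.*

**Lemma G.2 (from Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $(\phi_\tau,\epsilon_\tau)$ be at most $K$ independent pairs with $\|\phi_\tau\|\le1$. Suppose that, given $\phi_\tau$, the variable $\epsilon_\tau$ has mean zero and lies in an interval of length $2$. Let $\Lambda=I+\sum_\tau\phi_\tau\phi_\tau^\top$. Then, with probability at least $1-\delta$,*

$$\Big\|\sum_\tau\phi_\tau\epsilon_\tau\Big\|_{\Lambda^{-1}}^2\le2\log(1/\delta)+d\log(1+K).$$

**Lemma G.3 (matrix Chernoff bound; Tropp, 2012).** *Let $\phi_1,\dots,\phi_n\in\mathbb R^d$ be independent, with $\|\phi_\tau\|\le1$ and $\mathbb E[\phi_\tau\phi_\tau^\top]\succeq\kappa I$. Then $\sum_\tau\phi_\tau\phi_\tau^\top\succeq(n\kappa/2)I$ with probability at least $1-de^{-n\kappa/8}$.*
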